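# How Fast Do Agents Learn to Coordinate in Social Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myopic Bayesian agents who repeatedly play a quadratic beauty contest, and who see their neighbors' actions on a fixed, strongly connected network, are known to reach consensus. We determine how long this can take. Our measure is the mean squared difference between two agents' actions, summed over all periods and divided by the variance of the state, in the worst case over priors and signal structures. For every such network, this worst case is the value of a semidefinite program in the frequency domain, and it does not fall if all private signals arrive at the start. Without a coordination motive, on an undirected network, it is asymptotic to $1.1789\ldots$ times the distance between the two agents, and we find it exactly at every odd distance. With any fixed weight $\lambda\in(0,1)$ on coordination, its supremum over undirected networks of diameter at most $D$ is of order $D\log D$. Over directed networks, the order is $D^2$ without a coordination motive and $D^2\log^2 D$ with one. If neighbors could share everything they know, the order would be $D$ in all four cases.

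**Keywords:** Speed of learning, coordination games, social networks, robust predictions.
**JEL Classification:** C73, D83, D85.

## 1 Introduction

People who want to act in concert often learn about one another only by watching a few contacts. The divisions of a firm, for instance, must adapt to uncertain demand while keeping their plans compatible, and each division sees the decisions of only a few others. The firm bears a loss in every period in which the plans are out of line. The size of this loss depends on how quickly the plans come together.

Molavi, Eksin, Ribeiro, and Jadbabaie (2013), henceforth MERJ, model such situations as a repeated beauty contest on a network. Each agent puts weight $1-\lambda$ on matching an unknown state and weight $\lambda$ on matching the average action of the others. MERJ show that myopic Bayesian agents reach consensus, whatever the prior and the private signals. The conclusion is the same for every $\lambda<1$ and every strongly connected network. It therefore leaves open whether the coordination motive, or the shape of the network, makes coordination any harder to achieve.

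This paper answers that question for fixed networks. Like MERJ, we allow arbitrary signals, which may be correlated and may depend on past play. We ask for the largest total miscoordination that can arise between two agents over the whole game, per unit of prior variance.

We obtain three results. First, the worst case is exactly the value of a convex program whose only data are the network and $\lambda$. If this value is $M$, then the longest possible wait until normalized disagreement first falls to $\varepsilon$ is $(M+o(1))/\varepsilon$ as $\varepsilon\to0$. Both statements remain true when each agent receives just one signal, before play begins.

Second, we evaluate the program on undirected networks when $\lambda=0$. For agents at distance $d$, its value is at most $1.179\,d$, and we compute it exactly for odd $d$. If neighbors could exchange all their information, the worst case would be $d$. Thus, without payoff externalities, having to learn from actions raises the worst case by less than 18 percent.

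Third, and most importantly, we show that no such constant bound survives payoff externalities, and we find the order of the loss. Over networks of diameter at most $D$, and for fixed $\lambda$, the worst case has the following orders.

| | $\lambda=0$ | $0<\lambda<1$ |
|---|---|---|
| Neighbors share all information | $D$ | $D$ |
| Actions observed, undirected network | $D$ | $D\log D$ |
| Actions observed, directed network | $D^2$ | $D^2\log^2D$ |

So the wish to coordinate can delay coordination by an unbounded factor, but the factor is at most logarithmic in the diameter on undirected networks, and at most the square of this on directed ones. The upper bounds do not depend on the number of agents.

**Related Literature** Three bodies of work are relevant. The first establishes consensus among Bayesian agents. It includes Geanakoplos and Polemarchakis (1982), Gale and Kariv (2003), Rosenberg, Solan, and Vieille (2009), and, with payoff externalities, MERJ. Hutchcroft, Rospuskova, and Tamuz (2026) study a different question, the efficiency of coordination with neighbors when communication is local.

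The second concerns rates. The closest work is Aaronson (2005). For a $[0,1]$-valued variable and no payoff externalities, his Theorem 10 gives a sequential protocol under which any two agents agree to within $\epsilon$, with probability $1-\delta$, after $O(nD^2/(\delta\epsilon^2))$ messages. He also shows that two agents who exchange expectations can need almost $1/\epsilon^2$ messages. Our $O(D^2)$ bound for $\lambda=0$ uses the same kind of argument as his. Our results show that, when time is counted in periods, quadratic dependence on the diameter is unavoidable on directed networks and can be removed on undirected ones. Collina, Goel, Gupta, and Roth (2024) extend agreement bounds to computationally tractable agents. Mossel, Olsman, and Tamuz (2016) prove exact convergence in $2nD$ periods for conditionally independent Gaussian signals on undirected networks, with $\lambda=0$. We know of no earlier rate for $\lambda>0$ that holds for all signal structures.

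The third characterizes equilibrium outcomes across information structures. Bergemann and Morris (2013) do so for static quadratic games through moment restrictions, and Chahrour and Ulbricht (2023) for linear dynamic economies through orthogonality conditions. We borrow from this literature the device of treating an action as a signal. Frequency-domain methods for forecasting the forecasts of others appear in Kasa (2000).

Our proofs also use the team representation of quadratic games (Radner (1962), Ui (2009)), the unpredictability of disagreement (Hanson (2002)), the dyadic argument of the Rademacher–Menshov inequality, and a continuous version of the familiar parity example.

**Organization of the Paper** Section 2 describes the model. Section 3 recalls the equilibrium and defines our measures of speed. Section 4 characterizes the worst case, and Section 5 evaluates it. Section 6 concludes, and the Appendix contains the proofs.

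## 2 Baseline Model

### 2.1 Agents and Payoffs

The set of agents is $N=\{1,\dots,n\}$, with $n\ge2$. They have a common prior over a real state $\theta$ with finite, positive variance. In each period $t=0,1,\dots$, agent $i$ chooses $a_{it}\in\mathbb R$ and receives

$$-(1-\lambda)(a_{it}-\theta)^2-\lambda\Big(a_{it}-\frac1{n-1}\sum_{j\ne i}a_{jt}\Big)^2,$$

where $\lambda\in[0,1)$. Agents are myopic: each maximizes her expected current payoff.

### 2.2 Social Network

A fixed directed graph specifies which other agents each agent *observes*. The network is *undirected* if $k$ observes $j$ whenever $j$ observes $k$.

**Assumption 1.** The network is strongly connected.

This assumption is in force throughout. We write $d(i,j)$ for the least number of links needed to pass information from $i$ to $j$. The *diameter* is the largest such distance.

### 2.3 Information

Agent $i$'s information in period $t$ is a $\sigma$-algebra $\mathcal H_{it}$. It is generated by her private signals so far, her own past actions, and the past actions of the agents she observes. Signals take values in arbitrary complete separable metric spaces. Their joint distribution in each period may depend on the state and on the entire history.

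An *information structure* consists of the prior and the signal distributions. It is *one-shot* if signals arrive only in period $0$. We write $E_{it}$ for expectation conditional on $\mathcal H_{it}$.

## 3 Equilibrium

MERJ (Corollary 1 and Proposition 1) show that a square integrable equilibrium exists, that its actions are almost surely unique, and that they are characterized by

$$a_{it}=(1-\lambda)E_{it}\theta+\frac{\lambda}{n-1}\sum_{j\ne i}E_{it}a_{jt}.$$

Let $\bar a_t=\frac1n\sum_i a_{it}$ and $\kappa=\lambda n/(n-1+\lambda)$. Then $\lambda\le\kappa\le2\lambda$ and $1-\kappa\ge(1-\lambda)/2$. The equilibrium condition becomes

$$a_{it}=E_{it}\tau_t,\qquad\text{where}\quad \tau_t=(1-\kappa)\theta+\kappa\bar a_t. \tag{1}$$

All agents therefore forecast the same target. When $\lambda>0$ the target moves, and actions need not be martingales. The next lemma limits this movement. For $t<0$, let $\mathcal H_{it}$ be trivial and put $a_{it}=E\theta$.

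**Lemma 1.** *There are numbers $\nu_t\ge0$ with $\sum_t\nu_t\le\operatorname{Var}\theta$ such that, for all $t<u$,*
$$E(\bar a_u-\bar a_t)^2\le\sum_{t<s\le u}\nu_s.$$

**Definition 1.** The *disagreement* between distinct agents $i$ and $j$ in period $t$ is $\mathcal D_{ij}(t)=E(a_{it}-a_{jt})^2/\operatorname{Var}\theta$. Their *worst-case miscoordination* and *worst-case coordination time* are

$$M_{ij}=\sup\sum_{t\ge0}\mathcal D_{ij}(t),\qquad t_{ij}(\varepsilon)=\sup\,\min\{t\ge0:\mathcal D_{ij}(t)\le\varepsilon\},$$

where the suprema are over information structures.

Under any information structure, disagreement exceeds $\varepsilon$ in at most $M_{ij}/\varepsilon$ periods. Disagreement also has a direct payoff interpretation. The expected per capita loss from the coordination term in period $t$ is $\frac{\lambda\operatorname{Var}\theta}{2(n-1)^2}\sum_{i\ne j}\mathcal D_{ij}(t)$.

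**Example 1.** Let $E\theta=0$. Agent $i$ learns $\theta$ in period $0$, and there are no other signals. In period $t$, the agents within distance $t$ of $i$ know the state and play a common multiple of it, with coefficient between $1-\lambda$ and $1$. All others play zero. Hence $\sum_t\mathcal D_{ij}(t)\ge(1-\lambda)^2d(i,j)$.

In this example actions reveal everything, and the only delay is travel time. More generally, say that there is *full disclosure* if $\mathcal H_{jt}\subseteq\mathcal H_{k,t+1}$ whenever $k$ observes $j$. This case is our benchmark.

**Proposition 1.** *Under full disclosure, $\sum_t\mathcal D_{ij}(t)\le8D$ on every network of diameter $D$, for every $\lambda\in[0,1)$. If in addition $\lambda=0$ and the network is undirected, then $\sum_t\mathcal D_{ij}(t)\le d(i,j)$, with equality in Example 1.*

## 4 A Characterization of the Worst Case

Equilibrium inference on a network is hard to follow period by period. The restrictions that it places on the revisions of actions are much simpler when the revisions are decomposed by frequency. Write $z=e^{\mathrm i\omega}$ for $\omega\in[-\pi,\pi]$. Conditions on functions of $\omega$ are understood to hold almost everywhere.

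**Definition 2.** An *admissible spectrum* is a measurable map $S$ from $[-\pi,\pi]$ to the Hermitian positive semidefinite $n\times n$ matrices, with $S(-\omega)=\overline{S(\omega)}$, that satisfies two conditions.

(a) There are real numbers $c_k$ and bounded functions $R_{kj}$ such that
$$S_{kj}=1+c_k(1-z)+c_j(1-\bar z)+|1-z|^2R_{kj}.$$

(b) The Fourier coefficient of $z^m$ in $S_{kj}-\frac\kappa n\sum_lS_{lj}$ vanishes for all $m\ge2$ if $k$ observes $j$, and for all $m\ge1$ if $k=j$.

Its *value* for the pair $i,j$ is

$$V_{ij}(S)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{S_{ii}+S_{jj}-2\operatorname{Re}S_{ij}}{|1-z|^2}\,d\omega .$$

The matrix $S(\omega)$ plays the role of the covariance of the agents' revisions at frequency $\omega$. Condition (a) expresses eventual consensus. Condition (b) says that an agent's forecast errors are uncorrelated with the actions she has seen.

**Theorem 1.** *For every $\lambda\in[0,1)$ and all $i\ne j$,*

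$$M_{ij}=\lim_{\varepsilon\to0}\varepsilon\,t_{ij}(\varepsilon)=\sup\{V_{ij}(S):S\text{ admissible}\}.$$

*The same equalities hold if Definition 1 is restricted to one-shot information structures with a normally distributed state and finite-dimensional signals.*

The main step is to turn an admissible spectrum into an exact equilibrium. An approximate one would not suffice, because an arbitrarily small change in an action can change what that action reveals.

The last sentence of the theorem shows that slow coordination does not require late news. An agent can hold all her private information from the start, in a form that she can interpret only as her neighbors' actions unfold.

## 5 The Speed of Reaching Consensus

### 5.1 Purely Informational Externalities

For $d\ge1$, define

$$G_d=\frac1\pi\int_0^\pi\sin y\,\cot\frac{y}{2d}\,dy .$$

Then $G_1=1$. Since $x\cot x$ increases to $1$ as $x$ decreases from $\pi/2$ to $0$, the ratio $G_d/d$ increases to

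$$\frac2\pi\int_0^\pi\frac{\sin y}{y}\,dy=1.1789\ldots$$

This is the constant of the Gibbs phenomenon for Fourier series.

**Theorem 2.** *Suppose that $\lambda=0$ and the network is undirected. Let $d=d(i,j)\geq1$. If $d$ is odd, then $M_{ij}=G_d$. If $d$ is even, then $G_{d-1}\le M_{ij}\le G_d$.*

The reason is geometric. At frequency $\omega$, each agent's revisions are represented by a unit vector, and mutual observation keeps the vectors of two neighbors within an angle $|\omega|$. Agents at distance $d$ are then within an angle $\min(d|\omega|,\pi)$. For odd $d$, this bound can be attained at all frequencies at once.

### 5.2 Payoff Externalities

Let $M^{\mathrm u}(D,\lambda)$ be the supremum of $M_{ij}$ over all undirected networks of diameter at most $D$, of any size, and all pairs of agents. Define $M^{\mathrm d}(D,\lambda)$ in the same way over all strongly connected directed networks. The following is our main result.

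**Theorem 3.** *There is an absolute constant $C$, and for each $\bar\lambda<1$ a constant $c>0$, such that for all $D\ge1$ and $\lambda\in[0,\bar\lambda]$,*

*(a)* $\quad c\,D(1+\lambda\log D)\le M^{\mathrm u}(D,\lambda)\le C\,D(1+\lambda\log D)$,

*(b)* $\quad c\,D^2(1+\lambda\log D)^2\le M^{\mathrm d}(D,\lambda)\le C\,D^2(1+\lambda\log D)^2$.

*The same bounds hold if $\mathcal D_{ij}$ is replaced by its average over all pairs. The lower bounds need only one-shot information structures.*

To see where the logarithm comes from, consider the sum of an agent's expected squared revisions. When $\lambda=0$, her action is a martingale and this sum is at most $\operatorname{Var}\theta$. When $\lambda>0$, Lemma 1 gives the same bound for the average action. An individual, however, can keep learning about temporary movements of the average, and must undo her responses as those movements fade. Her total can be larger by a factor of order $(1+\lambda\log D)^2$, and no more.

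These extra revisions allow larger disagreements between neighbors. In the networks that attain the bounds, four large communities are joined by long chains of intermediaries. The intermediaries have almost no effect on the average action, but every path between communities runs through them, and their disagreements add up along the chains. By Proposition 1, the effect disappears when neighbors can share the information behind their actions.

## 6 Conclusions

We have found the worst-case order of the speed at which myopic Bayesian agents learn to coordinate on a fixed network. The coordination motive and the reciprocity of links have no bearing on whether consensus is reached, but each changes this order.

The signals that attain our lower bounds are highly interdependent, and particular classes of signals may give faster convergence. We have not determined the sharp constants when $\lambda>0$. Our results concern agreement, and make no claim that the common action is efficient.

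## Appendix: Proofs

Given an equilibrium, we normalize $E\theta=0$ and $\operatorname{Var}\theta=1$. Then $a_{it}=0$ for $t<0$, and (1) holds for all $t\in\mathbb Z$. We write $\|\cdot\|$ for the $L^2$ norm. For a sequence $x=(x_t)$ of random variables, put $\Delta x_t=x_t-x_{t-1}$ and $\|x\|_\Sigma^2=\sum_t\|x_t\|^2$. Let $e_{it}=a_{it}-\bar a_t$.

For upper bounds we may assume that $a_{it}=\theta$ for all $i$ and all large $t$. To see this, fix a horizon and replace every $\mathcal H_{it}$ beyond it by the full $\sigma$-algebra. Earlier actions are unchanged, and later actions equal $\theta$. Bounds that do not depend on the horizon then pass to the limit. We call the modified equilibrium *truncated*.

### Proof of Lemma 1

On $(L^2)^n$, define the inner product

$$\langle a,b\rangle_*=E[\bar a\bar b]+\frac1{(1-\kappa)n}\sum_iE[(a_i-\bar a)(b_i-\bar b)],$$

where bars denote averages over agents. Then

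$$\langle\theta\mathbf 1-a_t,b\rangle_*=\frac1{(1-\kappa)n}\sum_iE[(\tau_t-a_{it})b_i].$$

So (1) says that $a_t$ is the orthogonal projection of $\theta\mathbf 1$ onto $\prod_iL^2(\mathcal H_{it})$. These subspaces increase with $t$, so the increments $\Delta a_t$ are orthogonal. Take $\nu_t=\|\Delta a_t\|_*^2$. Then $\sum_t\nu_t\le\|\theta\mathbf 1\|_*^2=1$, and $\|\bar a_u-\bar a_t\|^2\le\|a_u-a_t\|_*^2=\sum_{t<s\le u}\nu_s$. □

Summing over $t$ gives, for every integer $s$,

$$\sum_t\|\bar a_{t+s}-\bar a_t\|^2\le|s|. \tag{2}$$

We also record a consequence of (1):

$$E_{it}e_{iu}=(1-\kappa)E_{it}(\theta-\bar a_u)\qquad\text{for }u\ge t. \tag{3}$$

### Proof of Proposition 1

Under full disclosure, agent $i$ knows $\bar a_{t-D}$ in period $t$. Thus

$$(I-E_{it})e_{it}=(I-E_{it})(\bar a_{t-D}-\bar a_t).$$

Moreover, $\mathcal H_{it}\subseteq\mathcal H_{j,t+D}$, so $E_{it}(\tau_{t+D}-a_{j,t+D})=0$ for every $j$. Averaging over $j$ gives $E_{it}(\theta-\bar a_{t+D})=0$. By (3),

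$$E_{it}e_{it}=(1-\kappa)E_{it}(\bar a_{t+D}-\bar a_t).$$

The two components of $e_{it}$ are orthogonal, so (2) gives $\|e_i\|_\Sigma^2\le2D$. Hence $\|a_i-a_j\|_\Sigma^2\le8D$.

For the second claim, let $d=d(i,j)$ and $Z_t=E[\theta\mid\mathcal H_{it}\cap\mathcal H_{jt}]$. Then $a_{it}-a_{jt}=(E_{it}-E_{jt})(Z_{t+d}-Z_t)$. A difference of orthogonal projections has norm at most one, and $\sum_t\|Z_{t+d}-Z_t\|^2\le d$ because $Z$ is a martingale. □

### Proof of Theorem 1

We first prove two lemmas.

**Lemma 2.** *Let $S$ be admissible. For all large $H$, there is a nondegenerate centered Gaussian vector $(\theta,(a_{kt})_{k\in N,\,0\le t\le H})$ with the following properties.*

*(i) $\tau_t-a_{kt}$ is uncorrelated with $a_{ku}$ for $u\le t$, and with $a_{ju}$ for $u<t$ whenever $k$ observes $j$.*

*(ii) $E(a_{it}-a_{jt})^2\ge V_{ij}(S)$ for all $i,j$ and $0\le t\le H$.*

*(iii) $\operatorname{Var}\theta=H+O(H^{2/3})$.*

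*Proof.* Constants in this proof may depend on $S$, $n$, and $\lambda$, but not on $H$. Let $r_{kj}(m)$ be the coefficient of $z^m$ in $R_{kj}$. These coefficients are real and square summable, and $r_{kj}(m)=r_{jk}(-m)$. Define a symmetric kernel on $N\times\mathbb Z$ by

$$K(kt,ju)=\min(t,u)+c_k1_{\{t\le u\}}+c_j1_{\{u\le t\}}+r_{kj}(t-u).$$

We also write $K$ for the associated bilinear form on finitely supported real arrays.

*Step one.* We show that $K(f,f)\ge0$ whenever $\sum_{k,t}f_{kt}=0$.

By Definition 2(a), the mixed difference $\Delta_t\Delta_uK(kt,ju)$ is the coefficient of $z^{t-u}$ in $S_{kj}$. Since $S$ is positive semidefinite, summation by parts proves the claim when $\sum_tf_{kt}=0$ for each $k$.

Now suppose only that the total sum of $f$ is zero, and let $f^{(m)}$ be its shift by $m$ periods. Then $K(f^{(m)},f^{(m')})$ depends only on $m-m'$. For large $|m-m'|$ only the terms $r_{kj}$ contribute, so this quantity tends to zero. The array $g_J=f-\frac1J\sum_{m=1}^Jf^{(m)}$ has zero sum for each agent, and $K(g_J,g_J)\to K(f,f)$ as $J\to\infty$. The claim follows.

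*Step two.* For an array $f$ on $N\times\{0,\dots,H\}$ and a number $b$, put

$$\mathcal Q(f,b)=K(f,f)+2b\sum_{k,t}f_{kt}(t+c_k)+b^2H,\qquad s=b+\sum_{k,t}f_{kt}.$$

This is our first candidate for the variance of $b\theta+\sum f_{kt}a_{kt}$. Extend $f$ by placing mass $b$ at $o'=(1,H+1)$ and mass $-s$ at $o=(1,-1)$. The extended array has total sum zero. For $0\le t\le H$,

$$K(kt,o')=t+c_k+r_{k1}(t-H-1),\qquad K(kt,o)=c_1-1+r_{k1}(t+1).$$

Also, $K(o',o')-H$, $K(o,o')$, and $K(o,o)$ are bounded in $H$. Step one and the Cauchy–Schwarz inequality therefore give

$$\mathcal Q(f,b)\ge-C\big[(|b|+|s|)\,|f|+b^2+s^2\big], \tag{4}$$

where $|f|$ is the Euclidean norm.

*Step three.* We add small terms to make the form positive definite. Take independent standard normal variables $\xi_{kt}$ for $0\le k\le n$ and $0\le t\le H$, and one more, $\xi_{0,H+1}$. Let $\theta^\circ$ be their sum, and for $k\in N$ set

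$$a^\circ_{kt}=\sum_{u<t}\sum_{j=0}^n\xi_{ju}+\xi_{0t}+(1-\lambda)\xi_{kt}.$$

These are the equilibrium actions when agent $k$ knows $\xi_{0t}$, $\xi_{kt}$, and all earlier shocks. Hence they satisfy (i).

Let $\mathcal Q^\circ(f,b)=\operatorname{Var}(b\theta^\circ+\sum f_{kt}a^\circ_{kt})$. In this linear combination, the coefficient of $\xi_{0t}$ is $F_t=b+\sum_{u\ge t}\sum_jf_{ju}$, and that of $\xi_{kt}$ is $F_{t+1}+(1-\lambda)f_{kt}$. Therefore $\mathcal Q^\circ(f,b)\ge(1-\lambda)^2|f|^2/(2n)$. By (4), the form

$$\mathcal Q+H^{-1/3}\mathcal Q^\circ+H^{2/3}(b^2+s^2) \tag{5}$$

is positive definite for large $H$. Let it be the covariance form of $(\theta,(a_{kt}))$.

Property (iii) is immediate. For the combination $a_{it}-a_{jt}$, the value of $\mathcal Q$ is $r_{ii}(0)+r_{jj}(0)-2r_{ij}(0)=V_{ij}(S)$. This gives (ii).

*Step four.* Property (i) is linear in the covariance, so we check it for each term of (5). It holds for $\mathcal Q^\circ$. The term $b^2$ affects only the variance of $\theta$. The term $s^2$ adds a constant to every covariance, which has no effect because the coefficients of $\tau_t-a_{kt}$ sum to zero.

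Under $\mathcal Q$, the covariance of $a_{kt}-\tau_t$ and $a_{ju}$ for $u\le t$ is $\varphi(t-u)$, where

$$\varphi(m)=r_{kj}(m)-\frac\kappa n\sum_lr_{lj}(m)+\Big(c_k-\frac\kappa n\sum_lc_l\Big)1_{\{m=0\}}.$$

For $m\ge1$, the Fourier coefficient in Definition 2(b) equals $2\varphi(m)-\varphi(m-1)-\varphi(m+1)$. So $\varphi$ is affine on $m\ge1$ if $k$ observes $j$, and on $m\ge0$ if $k=j$. Since $\varphi(m)\to0$, it vanishes on these ranges. □

**Lemma 3.** *Suppose that a nondegenerate centered Gaussian vector satisfies property (i). Then $(a_{kt})$ are the equilibrium actions in periods $0,\dots,H$ under a one-shot information structure with state $\theta$ and signals in $\mathbb R^{H+1}$.*

*Proof.* Fix an agent $k$. Let $\mathcal G_t$ be generated by $a_{ku}$ for $u\le t$, and by $a_{ju}$ for $u<t$ and all $j$ that she observes.

For $1\le t\le H$, list the generators added in period $t$, with the variables $a_{j,t-1}$ first and $a_{kt}$ last. There are at least two, by Assumption 1. Apply the Gram–Schmidt procedure to this list, after removing its projection on the earlier generators. The result is a standard normal vector $\zeta_t$ that is independent of $\mathcal G_{t-1}$. Let $y_t$ be the product of its first and last coordinates. Give agent $k$ the single signal

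$$(a_{k0},y_1,\dots,y_H).$$

Suppose that all agents have played the prescribed actions before period $t$. We claim that, up to null sets,

$$\mathcal H_{kt}=\mathcal G_t\vee\sigma(y_{t+1},\dots,y_H).$$

This is clear for $t=0$. For $t\geq 1$, the agent can compute all but the last coordinate of $\zeta_t$ from $\mathcal G_{t-1}$ and her neighbors' latest actions. The first coordinate is almost surely nonzero, so $y_t$ reveals the last coordinate, and hence $a_{kt}$. Conversely, $y_t$ is $\mathcal G_t$-measurable. The claim follows by induction.

By (i), the centered Gaussian vector $(\tau_t-a_{kt},\zeta_{t+1},\dots,\zeta_H)$ is independent of $\mathcal G_t$. Reversing its sign preserves its distribution and leaves $y_{t+1},\dots,y_H$ unchanged. Therefore $E_{kt}(\tau_t-a_{kt})=0$. The prescribed actions thus satisfy (1) in period $t$, and by uniqueness they are the equilibrium actions. □

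**Proof of Theorem 1.** Given a truncated equilibrium, define

$$\hat a_k(z)=\sum_tz^t\Delta a_{kt},\qquad S_{kj}=E\big[\hat a_k\overline{\hat a_j}\big].$$

This matrix is positive semidefinite and has the required symmetry. Since $\hat a_k$ is a polynomial with $\hat a_k(1)=\theta$, we can write $\hat a_k=\theta+(1-z)\pi_k(z)$ for a polynomial $\pi_k$. So Definition 2(a) holds with $c_k=E[\theta\pi_k(1)]$.

By (1), the variable $\Delta a_{kt}-\kappa\Delta\bar a_t=\Delta(a_k-\tau)_t$ is orthogonal to $L^2(\mathcal H_{k,t-1})$. That space contains $\Delta a_{ku}$ for $u\le t-1$. It also contains $\Delta a_{ju}$ for $u\le t-2$ if $k$ observes $j$. This gives Definition 2(b).

Finally, $\hat a_i-\hat a_j=(1-z)\sum_tz^t(a_{it}-a_{jt})$, so Parseval's identity gives $V_{ij}(S)=\sum_t\mathcal D_{ij}(t)$. We conclude that

$$\varepsilon\,t_{ij}(\varepsilon)\le M_{ij}\le\sup_SV_{ij}(S).$$

For the reverse direction, let $S$ be admissible and $0<v<V_{ij}(S)$. Apply Lemmas 2 and 3 with $H=\lfloor v/\varepsilon\rfloor$. For small $\varepsilon$, they give a one-shot structure with $\mathcal D_{ij}(t)>\varepsilon$ for all $t\le H$. Thus $\varepsilon\,t_{ij}(\varepsilon)\ge v$, even within the restricted class. □

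### Proof of Theorem 2

Let $S$ be admissible, with $\kappa=0$. The function $S_{kk}$ is real and contains no positive powers of $z$. It is therefore constant, and equals $1$ by Definition 2(a).

If $k$ and $j$ are neighbors, neither $S_{kj}$ nor its conjugate contains a power $z^m$ with $m\ge2$. Its coefficients are real and sum to one, so $\operatorname{Re}S_{kj}=1-s(1-\cos\omega)$ for some real $s$. Letting $\omega\to\pi$ in $|S_{kj}|\le1$ gives $s\le1$. Hence $\operatorname{Re}S_{kj}\ge\cos\omega$.

Thus $\operatorname{Re}S(\omega)$ is the Gram matrix of real unit vectors in which neighbors are at an angle of at most $|\omega|$. By the triangle inequality on the sphere,

$$V_{ij}(S)\le\frac1\pi\int_0^\pi\frac{1-\cos\min(d\omega,\pi)}{1-\cos\omega}\,d\omega=\frac1\pi\int_0^{\pi/d}d\sin(d\omega)\cot\frac\omega2\,d\omega=G_d. \tag{6}$$

The first equality is an integration by parts.

Now let $d$ be odd. For $0\le r\le d$, define unit vectors

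$$y_r=\begin{cases}(\cos r|\omega|,\ \sin r|\omega|,\ 0)&\text{if }d|\omega|\le\pi,\\[2pt] \big(\sqrt\rho\cos\frac{\pi r}d,\ \sqrt\rho\sin\frac{\pi r}d,\ (-1)^r\sqrt{1-\rho}\big)&\text{otherwise,}\end{cases}$$

where, in the second case, $\rho=(1+\cos\omega)/(1+\cos(\pi/d))\in[0,1]$. Consecutive vectors have inner product $\cos\omega$. In the second case, $y_d=-y_0$.

Assign to agent $k$ the vector $y_{\min(d(i,k),d)}$, and let $S$ be the Gram matrix. Its entries are $1+O(\omega^2)$, and on each link they equal $1$ or $\cos\omega$. So $S$ is admissible, and it attains equality in (6). For even $d$, the same construction with $d-1$ in place of $d$ has value $G_{d-1}$. Theorem 1 completes the proof. □

### Proof of Theorem 3: Upper Bounds

Take a truncated equilibrium on a network of diameter at most $D$. Define the finite quantities

$$\gamma=\max_i\|\Delta a_i\|_\Sigma,\qquad \mathcal E=\max_i\|e_i\|_\Sigma^2 .$$

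*Step one.* We bound disagreement in terms of $\gamma$. If $k$ observes $j$, both know $a_{j,t-1}$ in period $t$. By (1) and the Pythagorean theorem,

$$\|a_{kt}-a_{j,t-1}\|^2+\|\tau_t-a_{kt}\|^2=\|\tau_t-a_{j,t-1}\|^2=\|\Delta a_{jt}\|^2+\|\tau_t-a_{jt}\|^2.$$

Sum over the links $(k,j)$ of a closed walk of length $m$, and then over $t$. The forecast errors cancel, leaving

$$\sum_{(k,j)}\sum_t\|a_{kt}-a_{j,t-1}\|^2\le m\gamma^2.$$

The Cauchy–Schwarz and triangle inequalities give $\sum_{(k,j)}\|a_k-a_j\|_\Sigma\le2m\gamma$. Any two agents $i,j$ on the walk divide it into two paths between them, so

$$\|a_i-a_j\|_\Sigma\le m\gamma. \tag{7}$$

Every pair lies on a closed walk of length at most $2D$. Hence $\|a_i-a_j\|_\Sigma\le2D\gamma$ for all $i,j$, and $\mathcal E\le4D^2\gamma^2$.

*Step two.* We bound $\gamma$ in terms of $\mathcal E$. Fix $i$, and let $\Pi_t=E_{it}-E_{i,t-1}$. These are mutually orthogonal projections. By (1),

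$$\Delta a_{it}=(1-\kappa)\Pi_t\theta+\kappa E_{i,t-1}\Delta\bar a_t+\kappa\Pi_t\bar a_t.$$

Together with (2), this gives

$$\|\Delta a_i\|_\Sigma\le1+\kappa\Big(\sum_t\|\Pi_t\bar a_t\|^2\Big)^{1/2}.$$

Let $J=\lceil\log_2(1+\mathcal E)\rceil$. Since $2^J\geq\mathcal E$, there is a residue $r$ with $\sum_{b\equiv r\ (\mathrm{mod}\ 2^J)}\|e_{i,b-1}\|^2\le1$. For $0\le l\le J$, let $t_l$ be the largest integer that is at most $t$ and congruent to $r$ modulo $2^l$. Then

$$\bar a_t=\sum_{l=1}^J(\bar a_{t_{l-1}}-\bar a_{t_l})+\Delta\bar a_{t_J}-e_{i,t_J-1}+a_{i,t_J-1}.$$

Apply $\Pi_t$. The last term vanishes. We claim that each of the other $J+2$ terms gives a sequence with $\|\cdot\|_\Sigma\le1$.

Consider a block $[b,b+2^l)$ with $b\equiv r$ modulo $2^l$. The $l$th term is zero on the first half of the block, and equals the fixed random variable $\bar a_{b+2^{l-1}}-\bar a_b$ on the second half. By Bessel's inequality, the block contributes at most the squared norm of that variable. By Lemma 1, these contributions sum to at most one. The remaining two terms are constant on blocks of length $2^J$. The same argument applies to them, using Lemma 1 and the choice of $r$, respectively.

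It follows that

$$\gamma\le1+\kappa(J+2)\le1+\kappa\big(3+\log_2(1+4D^2\gamma^2)\big).$$

If $\gamma\ge1$, this implies $\gamma\le7+2\kappa\log_2D+2\log_2\gamma$. Since $\kappa\le2\lambda$, in all cases

$$\gamma\le C(1+\lambda\log D) \tag{8}$$

for an absolute constant $C$. With step one, this proves the upper bound in (b).

*Step three.* Suppose that the network is undirected. For neighbors $k$ and $j$, put $g_t=a_{kt}-a_{jt}$. Then $\|g\|_\Sigma\le2\gamma$ by (7). For $u<t$, both agents know $g_u$ in period $t$, so (1) gives $E[g_tg_u]=0$.

A moving average of $g$ over $T$ consecutive periods therefore has $\|\cdot\|_\Sigma\le2\gamma/\sqrt T$. Add these bounds along shortest paths from $i$, and average over the endpoints. It follows that any such moving average of $e_i$ has $\|\cdot\|_\Sigma\le2D\gamma/\sqrt T$.

Since agent $i$ knows her own past actions,

$$(I-E_{it})e_{it}=(I-E_{it})\,\frac1T\sum_{u=t-T+1}^{t}\big[e_{iu}+(\bar a_u-\bar a_t)\big].$$

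By (3),

$$E_{it}e_{it}=E_{it}\,\frac1T\sum_{u=t}^{t+T-1}\big[e_{iu}+(1-\kappa)(\bar a_u-\bar a_t)\big].$$

By (2), each of these two sequences has $\|\cdot\|_\Sigma\le2D\gamma/\sqrt T+\sqrt T$. Choose $T=\lfloor2D\gamma\rfloor+1$. Then $\mathcal E\le8T$, and so $\|a_i-a_j\|_\Sigma^2\le32(2D\gamma+1)$. With (8), this proves the upper bound in (a). The upper bounds for the average over pairs follow at once. □

### Proof of Theorem 3: Lower Bounds

We treat (a) and (b) together, by constructing an admissible spectrum. Throughout, $c$ and $C$ denote positive constants that depend only on $\bar\lambda$ and may change from line to line. For bounded $D$, the result follows from Example 1 with two agents. We may therefore assume that $L=\lfloor(D-1)/4\rfloor$ is large.

Place $4L$ agents on a ring, indexed modulo $4L$. Agent $k$ observes $k-1$. In case (a) she also observes $k+1$. Call agents $0,L,2L,3L$ *hubs*, and attach the same number of *followers* to each hub by two-way links. This number is chosen below. The diameter is at most $4L+1\le D$.

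*Step one: auxiliary functions.* Let $T\ge1$ be a real parameter, and let $\ell=1+\lambda\log T$. For $\omega\ne0$, define

$$x=|1-z|,\qquad w=1+T(1-z),\qquad h=\log w=A+\mathrm iQ,$$
$$q=1-|w|^{-2},\qquad P=q+A^2,\qquad \mu=\sqrt{1-q/2}.$$

On the closed unit disc, $\operatorname{Re}w\ge1$. We use principal branches, so $h$ and $1/(w+\sqrt w)$ are analytic near the disc and have real Taylor coefficients. On the circle, $\operatorname{Re}w=1+Tx^2/2$ and $|w|^2=1+T(T+1)x^2$. In particular, $q\ge\frac12\min(1,T^2x^2)$.

We need three estimates:

$$Q^2\le3q,\qquad P\le Cq|w|^{1/4},\qquad \ell^2\min(1,Tx^2)\le C(q+\lambda^2A^2). \tag{9}$$

For the first, $\cos Q\ge1/|w|$ gives $\sin^2Q\le q$, and $|Q|\le\frac\pi2|\sin Q|$. For the second, if $|w|\le2$ then $A\le(|w|^2-1)/2\le2q$. Otherwise $q\ge3/4$ and $A^2=\log^2|w|\le C|w|^{1/4}$. For the third, if $x\ge T^{-3/4}$ then $q\ge1/2$ and $A\ge\frac14\log T$. Otherwise $Tx^2\le2qT^{-1/2}$, and $\ell^2T^{-1/2}$ is bounded.

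Next define

$$\text{in case (a):}\quad\chi=x^2,\ \ \Lambda=\frac T\ell;\qquad\qquad\text{in case (b):}\quad\chi=\frac{Tx^2}{\overline{w+\sqrt w}},\ \ \Lambda=\frac{\sqrt T}\ell.$$

Since $x^2=2-z-\bar z$, the function $\chi$ contains no power $z^m$ with $m\ge2$. In both cases,

$$|\chi|^2\le4\min(1,Tx^2)\operatorname{Re}\chi,\qquad \ell^2\operatorname{Re}\chi\ge\frac{q|w|^{1/2}}{12\Lambda^2}. \tag{10}$$

In case (a), these follow from $x^2\le4$ and $x^2=q|w|^2/(T(T+1))$. In case (b), put $W=w+\sqrt w$, so that $\operatorname{Re}\chi=Tx^2\operatorname{Re}W/|W|^2$. The first inequality follows from $\operatorname{Re}W\ge1+Tx^2/2$. The second follows from $\operatorname{Re}W\ge(|w|/2)^{1/2}$ and $|W|\le2|w|$.

*Step two: the entries to be matched.* For a ring agent $k$, let $u_k=\operatorname{dist}(k,L\mathbb Z)/L$ and $v_k=u_k+u_{k-1}$. Then $0<v_k\le1$ and $\sum_{k=1}^Lv_k\ge L/3$. For a follower, let $u_k=0$.

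Let $\bar u$ be the average of $u_k^2$ over all $n$ agents. For fixed $T$, the ratio $A^2/q$ is bounded. We can therefore take so many followers that $\bar uA^2\le q$ for all $\omega$, and that at least half of all pairs of agents are followers of different hubs. Set

$$\delta=\frac{1-\bar\lambda}{100},\qquad\alpha_k=\delta\kappa(u_k^2-\bar u),\qquad p_k=\mu-\frac{4\mathrm i\alpha_kAQ}{\mu},\qquad\psi_k=\sigma v_k^2\ell^2\chi,$$

where $\sigma>0$ is a small constant fixed in step three. The population average of $\alpha_k$ is zero, so that of $p_k$ is $\mu$.

We will take $S_{kj}=p_k\overline{p_j}+\langle b_k,b_j\rangle$ for vectors $b_k(\omega)\in\mathbb C^3$, with the inner product linear in its first argument. For ring agents $k$ and $j\in\{k,k-1\}$, we want

$$S_{kj}=1-\kappa+\kappa\mu^2+\kappa\big(\alpha_jh^2+\alpha_k\bar h^2\big)-\psi_k1_{\{j\ne k\}}. \tag{11}$$

Expanding $p_k\overline{p_j}$ shows that (11) is equivalent to $|b_k|^2=\beta_k$ and $\langle b_k,b_{k-1}\rangle=B_k$, where

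$$\beta_k=\frac{(1-\kappa)q}2+2\kappa\alpha_k(A^2-Q^2)-\frac{16\alpha_k^2A^2Q^2}{\mu^2},\qquad B_k=m_k-\psi_k+\epsilon_k,$$

and

$$m_k=\frac{\beta_k+\beta_{k-1}}2,\qquad \eta_k=\alpha_k-\alpha_{k-1},\qquad\epsilon_k=\frac{8\eta_k^2A^2Q^2}{\mu^2}+\mathrm i(4-2\kappa)\eta_kAQ .$$

*Step three: estimates on each link.* We have $|\alpha_k|\le\delta\kappa$, $Q^2\le3q\le3$, and $\mu^2\ge1/2$. So the term subtracted last in $\beta_k$ is at most $\kappa|\alpha_k|A^2$. Also $(1-\kappa)/2\ge25\delta$ and $2\alpha_k-|\alpha_k|\ge\delta\kappa(u_k^2-3\bar u)$. Using $\bar uA^2\le q$, we obtain

$$\delta(q+\kappa^2u_k^2A^2)\le\beta_k\le P,\qquad\text{and hence}\qquad \delta\big(q+\tfrac14\kappa^2v_k^2A^2\big)\le m_k\le P. \tag{12}$$

The first inequality in (10), the third in (9), and (12) give

$$|\psi_k|^2\le C\sigma v_k^2(q+\kappa^2A^2)\operatorname{Re}\psi_k\le C\sigma\,m_k\operatorname{Re}\psi_k.$$

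Fix $\sigma$, depending only on $\bar\lambda$, so that $|\psi_k|^2\le\frac12m_k\operatorname{Re}\psi_k$. The second inequalities in (9) and (10), together with $m_k\ge\delta q$, give

$$m_k\operatorname{Re}\psi_k\ge\frac{c\,v_k^2q^2|w|^{1/2}}{\Lambda^2}\ge\frac{c\,v_k^2P^2}{\Lambda^2}.$$

Next, $|\eta_k|\le v_k/L$, $|AQ|\le2P$, and $A^2Q^2\le3P$. Therefore

$$|\epsilon_k|+|\beta_k-\beta_{k-1}|\le\frac{Cv_kP}L,\qquad 0\le\operatorname{Re}\epsilon_k\le\frac{Cv_k^2P}{L^2}.$$

Combining these estimates,

$$\begin{aligned}\beta_k\beta_{k-1}-|B_k|^2&=2m_k\operatorname{Re}(\psi_k-\epsilon_k)-|\psi_k-\epsilon_k|^2-\tfrac14(\beta_k-\beta_{k-1})^2\\&\ge m_k\operatorname{Re}\psi_k-\frac{Cv_k^2P^2}{L^2}\\&\ge v_k^2P^2\Big(\frac c{\Lambda^2}-\frac C{L^2}\Big).\end{aligned}$$

So there is a constant $C_1\ge1$, depending only on $\bar\lambda$, such that the last expression is at least $25v_k^2P^2/L^2$ whenever

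$$L\ge C_1\Lambda. \tag{13}$$

Assume (13), and define $\phi_k\in(0,\pi/2]$ by $\cos\phi_k=|B_k|/\sqrt{\beta_k\beta_{k-1}}$. Since $\beta_k\beta_{k-1}\le P^2$, we have $\phi_k\ge\sin\phi_k\ge5v_k/L$. Hence

$$\phi_1+\dots+\phi_L\ge\frac53>\frac\pi2. \tag{14}$$

*Step four: closing the ring.* Fix $\omega\in(0,\pi)$. Choose unit vectors $y_0,\dots,y_L\in\mathbb R^3$ such that $y_k$ is at angle $\phi_k$ from $y_{k-1}$, and at angle $\min(\pi/2,\phi_1+\dots+\phi_k)$ from $y_0$. This can be done inductively, because from a point at angle $\vartheta\le\pi/2$ from $y_0$, a step of length $\phi\le\pi/2$ can reach every angle in $[|\vartheta-\phi|,\vartheta+\phi]$. By (14), $y_L$ is orthogonal to $y_0$.

Multiply the vectors in turn by complex numbers of modulus one, so that $\langle y_k,y_{k-1}\rangle=B_k/\sqrt{\beta_k\beta_{k-1}}$. This preserves the orthogonality of $y_0$ and $y_L$.

Let $U$ be the unitary map on $\mathbb C^3$ that sends $y_0$ to $y_L$, sends $y_L$ to $-y_0$, and multiplies their orthogonal complement by $\mathrm i$. Then $U^2=-I$. Extend the sequence around the ring by $y_{k+L}=Uy_k$, and put $b_k=\sqrt{\beta_k}\,y_k$. Since $\beta_k$ and $B_k$ have period $L$, equation (11) holds on the whole ring. Give each follower the vector of her hub.

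These choices can be made measurably in $\omega$, by fixing $y_0$, $y_1$'s plane, and an orientation at each step. For $\omega<0$, take the complex conjugates of the vectors at $-\omega$. Then (11) holds at negative frequencies as well.

*Step five: admissibility and value.* The matrix $S$ is a Gram matrix and has the required symmetry. As $\omega\to0$, we have $p_k=1+O(\omega^2)$ and $|b_k|^2=O(\omega^2)$. So Definition 2(a) holds with $c_k=0$.

Since $b_{k+2L}=-b_k$, the vectors $b_k$ sum to zero over the population. Therefore

$$\frac1n\sum_lS_{lj}=\mu\,\overline{p_j}=\mu^2+\alpha_j(h^2-\bar h^2).$$

For ring agents $k$ and $j\in\{k,k-1\}$, equation (11) then gives

$$S_{kj}-\frac\kappa n\sum_lS_{lj}=1-\kappa+\kappa(\alpha_k+\alpha_j)\bar h^2-\psi_k1_{\{j\ne k\}}.$$

The function $\bar h^2$ contains no positive power of $z$, and $\psi_k$ contains none above the first. So Definition 2(b) holds for these pairs. In case (a), $\psi_k$ is real, and conjugating (11) gives the same identity for the reverse link. The conditions involving followers follow from the case $j=k$ for their hubs. Thus $S$ is admissible.

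If $i$ and $j$ follow different hubs, then $b_i$ and $b_j$ are orthogonal or opposite. So $|b_i-b_j|^2\ge2\beta_0\ge2\delta q$, and

$$V_{ij}(S)\ge\frac{2\delta}{2\pi}\int_{-\pi}^{\pi}\frac{T(T+1)}{|T+1-Tz|^2}\,d\omega=2\delta\,\frac{T(T+1)}{2T+1}\ge\delta T.$$

It remains to choose $T$. Let $T_0=L(1+\lambda\log L)/(2C_1)$. Take $T=T_0$ in case (a), and $T=T_0^2$ in case (b). In both cases $\Lambda=T_0/\ell$. For $L\ge4C_1^2$ we have $T\ge\sqrt L$, so $\ell\ge(1+\lambda\log L)/2$ and (13) holds. Since $L$ is of order $D$, Theorem 1 gives both lower bounds, with one-shot structures.

Finally, Lemmas 2 and 3 realize the values $V_{ij}(S)$ as asymptotic lower bounds for all pairs simultaneously. At least half of the pairs have $V_{ij}(S)\ge\delta T$, so the lower bounds hold for the average over pairs as well. □
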